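# The Price of End-to-End Doubly Robust Estimation of Causal Effect on CVR

Claude

*Autonomous unpublished manuscript*

## Abstract

The causal effect on post-click conversion rate (CVR) has a doubly robust two-step estimator. Dan, Li, Deng and Wang (2026) fold its correction step into training through targeted regularization. They block the regularizer's gradient to the propensity model, but let it reach the click model. Can any loss that trains the click model jointly with the correction be doubly robust?

We prove that no per-sample loss can, even in a randomized experiment. The loss may be discontinuous and may have infinitely many auxiliary parameters. We then determine the price of joint training. Let the propensity and click classes have approximation error $\gamma$, let the conversion class have approximation error $\delta$, and let a bounded loss be minimized to tolerance $\tau$. For classes with at most $n$ elements, the best error that a loss can guarantee with probability $1-1/n$ has order
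$$\sqrt{\log n/n}+\gamma\delta+\sqrt{\tau}+\delta\,\tau^{1/3}.$$

An explicit regularizer attains this rate. The cube-root term disappears when the loss may couple two observations.

## 1 Introduction

A platform that changes its coupons wants to know how often a click will then lead to a purchase. Let $X$ be the covariates, $A$ the treatment, $Y_1$ the click and $Y_2\le Y_1$ the conversion. Dan et al. (2026) study
$$\psi_a=\mathbb E\big[\mathbb P(Y_2(a)=1\mid Y_1(a)=1,X)\big].$$
Their practical estimator trains a propensity head, a click head, a conversion head and a perturbation $\epsilon$ together, and then averages the fitted outputs.

The click head has two roles in this design. It is an outcome model for the first stage, and it is trained as one. It is also an inverse weight for the second stage. The regularizer can therefore lower the objective by distorting the weight on which its own correction depends.

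Dan et al. point out that an unbiased loss need not give an unbiased estimate. We ask whether any loss does the job, in the sense of giving the right answer whenever the weights or the conversion model are correctly specified.

This paper makes three contributions.

(1) We prove that no jointly minimized per-sample loss is doubly robust (Theorem 4.2).

(2) We prove a sharp trade-off between the bias of a loss and its sensitivity to optimization error. The usual square-root sensitivity forces a bias of order $\delta^3$, even with correct propensity and click classes (Theorem 4.3).

(3) We find the optimal finite-sample rate over all bounded losses, and give a pairwise regularizer that improves on it (Theorems 5.1 and 5.2).

## 2 Related Works

### 2.1 Doubly Robust Estimator and Targeted Regularization

The two-step estimator is augmented inverse probability weighting (Robins et al., 1994). Jin and Syrgkanis (2024) show that its product error is unavoidable without structural assumptions.

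Shi et al. (2019) introduced targeted regularization. It was extended to continuous treatments by Nie et al. (2021), to exponential families by Li et al. (2025), and to CVR by Dan et al. (2026). The rates in these extensions are stated in terms of the errors of the jointly trained heads.

The closest work is Nie et al. (2021). They remark that their squared regularizer may lose double robustness when its weight $\beta$ is fixed, and they propose $\beta_n\to0$. Our upper bound uses their idea of a small weight. They do not address whether another loss could avoid the problem, or what a small weight costs.

### 2.2 Model Feedback

In a joint likelihood, a misspecified outcome model can distort the propensity score and destroy its balancing property (Zigler et al., 2013; Saarela et al., 2016). This is the mechanism that we exploit. Those analyses concern particular likelihoods.

### 2.3 Elicitation

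Fissler and Hoga (2024) show that certain pairs of risk measures minimize a lexicographically ordered score but no scalar score. Such results concern a prescribed report, whereas we allow arbitrary auxiliary parameters.

We borrow three further ideas:

- The minimal risk is strictly concave between laws with different minimizers (see Frongillo and Kash, 2021).
- A lexicographic order has no real-valued representation (Debreu, 1954).
- Losses of two observations can elicit more than losses of one (Casalaina-Martin et al., 2017).

**Research gap:** We know of no earlier lower bound on double robustness that covers all training losses.

## 3 Problem Formulation and Notations

**Notation.** We take $A\in\{0,1\}$, target $a=1$, and write $W=(A,Y_1,Y_2)$. The empirical law of $n$ i.i.d. observations is $\mathbb P_n$, the norm $\|\cdot\|$ is that of $L^2(\mathbb P)$, and $\rho_n=\sqrt{\log n/n}$. The population case is $n=\infty$, with $\mathbb P_\infty=\mathbb P$ and $\rho_\infty=0$. Put
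$$\pi(x)=\mathbb P(A=1\mid X=x),\qquad \mu_j(x)=\mathbb E(Y_j\mid X=x,A=1),\qquad \theta=\mu_2/\mu_1 .$$
We assume unconfoundedness and $\pi,\mu_1\ge c_0$ for a fixed $c_0\in(0,1/5]$. The estimand is then $\psi=\mathbb E\,\theta(X)$. Constants $c,C$ depend at most on $c_0$.

**Instances.** The heads $h=(p,u,v)$ model $(\pi,\mu_1,\theta)$, with $p,u\in[c_0,1]$ and $v\in[0,1]$. An *instance* is a law $\mathbb P$ together with finite classes $\mathcal Q,\mathcal U,\mathcal V$ for the three heads. Each class has at most $n$ elements, which serves as our complexity bound. For $\gamma,\delta\in[0,1]$, let $\mathcal I_n(\gamma,\delta)$ be the set of instances with
$$\min_{p\in\mathcal Q}\|p-\pi\|\le\gamma,\qquad \min_{u\in\mathcal U}\|u-\mu_1\|\le\gamma,\qquad \min_{v\in\mathcal V}\|v-\theta\|\le\delta .$$

**Schemes.** An end-to-end *scheme* consists of:

(i) an arbitrary set $\mathcal E$ of auxiliary parameters $\epsilon$;

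(ii) a real-valued measurable loss $\ell(h(X),\epsilon;W)$, whose mean under any finitely supported law attains its minimum in $\epsilon$;

(iii) an arbitrary *readout* $\hat\psi=H(\epsilon,\text{ law of }h(X)\text{ under }\mathbb P_n)$.

The loss sees $X$ only through the heads, since otherwise $\epsilon$ could be an unrestricted second conversion model. Our lower bounds use only head values in $[1/5,4/5]$, so they cover cross-entropy losses.

A *$\tau$-minimizer* is a pair $(h,\epsilon)$ whose risk $\mathbb P_n\ell$ is within $\tau$ of the infimum over $\mathcal Q\times\mathcal U\times\mathcal V\times\mathcal E$. To give $\tau$ a scale, we call a scheme *normalized* if $0\le\ell\le1$.

A scheme is *$(\eta,\tau)$-accurate* on an instance if, with probability at least $1-1/n$, every $\tau$-minimizer has $|\hat\psi-\psi|\le\eta$. For a normalized scheme, define
$$B_n(\gamma,\delta,\tau)=\inf\{\eta:\text{ the scheme is }(\eta,\tau)\text{-accurate on all of }\mathcal I_n(\gamma,\delta)\}.$$

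## 4 Limits of Doubly Robust Estimation by Joint Training

### 4.1 Two-Step Estimator and the Existing Objective

Let $T_h=A(Y_2-vY_1)/(pu)$. With $\hat\mu_1=u$ and $\hat\mu_2=uv$, the two-step estimator of Dan et al. is $\mathbb P_n(v+T_h)$. Conditioning on $X$ gives the classical identity
$$\mathbb P(v+T_h)-\psi=\mathbb E\Big[\Big(\frac{\pi\mu_1}{pu}-1\Big)(\theta-v)\Big].\tag{1}$$
If each head is fitted to its own conditional mean, the population answer is therefore exact whenever $\gamma=0$ or $\delta=0$. This is the double robustness that we ask of a scheme.

Write $\mathrm{CE}$ for cross-entropy. Apart from the propensity loss, the objective of Dan et al. on the treated arm is
$$\mathrm{CE}(Y_1,u)+\mathrm{CE}(Y_2,uv)+\beta\Big(\frac{Y_2-vY_1}{u}-\frac{\epsilon}{p}\Big)^2,\tag{2}$$
with readout $\mathbb P_n(v+\epsilon/p)$. It is biased even when all models are correct.

**Proposition 4.1.** *Let $X$ be constant, let $\mu_1,\theta\in(0,1)$, and let $\beta,p>0$. Then $v+\epsilon/p\ne\psi$ at every stationary point $(u,v,\epsilon)\in(0,1)^2\times\mathbb R$ of the population objective (2).*

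This does not contradict Theorem 5.1 of Dan et al., which takes the errors of the trained heads as given. It shows that those errors need not vanish when $\beta$ is fixed.

### 4.2 No Loss Is Doubly Robust

The defect in (2) is that a larger $u$ shrinks the variance of the residual. One might hope to repair it with a better loss. The next theorem shows that no repair is complete.

**Theorem 4.2.** *For every scheme, normalized or not, and every $\delta\in(0,1]$, there is an instance such that:*

1. *$X$ takes finitely many values, $\pi\equiv1/2$ and $\mathcal Q=\{\pi\}$;*
2. *$\mathcal U$ contains $\mu_1$ and has at most two elements;*
3. *$\mathcal V=\{1/2\}$ and $\|\theta-1/2\|_\infty\le\delta$;*
4. *some population minimizer has $\hat\psi\ne\psi$.*

The propensity is known here, so protecting it from the regularizer is not enough.

The idea is that a doubly robust loss must prefer the true click model to a slightly blurred one, however much the blurred model would help to fit conversions. It must also care strictly about conversions, or it could not locate the correction. Together these requirements form a lexicographic order, which a real-valued loss cannot represent.

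The same argument has a quantitative form.

**Theorem 4.3.** *Fix a normalized scheme and $\delta\in(0,1]$, and write $b(\tau)=B_\infty(0,\delta,\tau)$. Whenever $b(\tau)<\delta/96$,*
$$b(0)\,b(\tau)^2\ \ge\ \tau\,(\delta/192)^3.\tag{3}$$
*In particular, if $b(\tau)\le b(0)+L\sqrt\tau$ for some $L\ge1$ and all $\tau\in[0,1]$, then $b(0)\ge c\,\delta^3/L^2$.*

Both theorems also hold for the average treatment effect with a jointly trained propensity. To see this, read $Y_1$ in our instances as the treatment and $Y_2$ as the treated outcome. Make the control outcome a fair coin with known mean, and average the loss over that coin. The treatment effect is then $\psi-1/2$.

## 5 An Optimal Framework Based on Targeted Regularization

We now construct a loss that meets these bounds. Let $\Lambda=c_0^{-2}$, so that $|T_h|\le\Lambda$, and take $\mathcal E=[-\Lambda,\Lambda]$. Define
$$\ell_0=(A-p)^2+A(Y_1-u)^2+AY_1(Y_2-v)^2,$$
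$$\ell_\beta=\ell_0+\beta(\epsilon^2-2\epsilon T_h),\qquad \hat\psi=\mathbb P_nv+\epsilon .$$
The regularizer equals $(T_h-\epsilon)^2-T_h^2$. Subtracting $T_h^2$ removes the variance effect seen in Proposition 4.1. For $\beta\le\Lambda^{-2}$, the loss $(\ell_\beta+1)/7$ is normalized.

We also consider a pairwise objective with the same readout:
$$\mathcal L_{\rm pair}=\mathbb P_n\ell_0+\frac{1}{\Lambda^2n^2}\sum_{i,j}(T_{h,i}-\epsilon)(T_{h,j}-\epsilon)=\mathbb P_n\ell_0+\Lambda^{-2}(\mathbb P_nT_h-\epsilon)^2 .$$
It is bounded, but it is not a scheme, because its terms involve two observations.

**Theorem 5.1.** *There is $\beta_0\in(0,\Lambda^{-2}]$, depending only on $c_0$, such that the following hold for $n\ge2$ and $\gamma,\delta,\tau\in[0,1]$.*

1. *For $0<\beta\le\beta_0$, the loss $(\ell_\beta+1)/7$ satisfies*
$$B_n(\gamma,\delta,\tau)\le C\big(\rho_n+\gamma\delta+\beta\delta^3+\sqrt{\tau/\beta}\big).$$
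2. *On each instance of $\mathcal I_n(\gamma,\delta)$, with probability at least $1-1/n$, every $\tau$-minimizer of $\mathcal L_{\rm pair}$ has error at most $C(\rho_n+\gamma\delta+\sqrt\tau)$.*

Part 1 gives $b(0)b(\tau)^2\le C\delta^3\tau$ for every $\beta\le\min(\beta_0,\tau^{1/3}/\delta^2)$, so (3) is sharp up to a constant. Optimizing $\beta$ gives the best possible finite-sample rate.

**Theorem 5.2.** *There is an absolute constant $n_0$ such that, for $n_0\le n\le\infty$ and all $\gamma,\delta,\tau\in[0,1]$,*
$$\inf_{\text{normalized schemes}}B_n(\gamma,\delta,\tau)\ \asymp\ \rho_n+\gamma\delta+\sqrt\tau+\delta\,\tau^{1/3}.$$
*The scheme may depend on $n,\gamma,\delta$ and $\tau$.*

Suppose that the propensity and click classes are correct and $\delta$ is a positive constant. A per-sample loss can guarantee error $O(\rho_n)$ if and only if $\tau=O((\log n/n)^{3/2})$. At tolerance $\tau=1/n$, the best guarantee has order $n^{-1/3}$. At the same tolerance, the pairwise objective achieves $O(\rho_n)$ with no weight to tune.

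## 6 Conclusion

A per-sample loss cannot train the click model and the CVR correction jointly while remaining doubly robust. Approximate double robustness is possible, at the price $\delta\tau^{1/3}$. Fitting the correction in a separate step avoids this price, and so does coupling two observations in the loss.

These are worst-case results over model classes and approximate minimizers, and a particular network and optimizer may do better. The rates are for binary treatment. We report no experiments.

## 7 Impact Statement

The results identify which training designs can support a claim of double robustness when a platform evaluates a policy by its effect on CVR.

## References

- Casalaina-Martin, S., Frongillo, R., Morgan, T., Waggoner, B. (2017). Multi-observation elicitation. *COLT*.
- Dan, J., Li, B., Deng, L., Wang, Y. (2026). Doubly robust estimation of causal effect on CVR with targeted regularization. arXiv:2608.13461.
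- Debreu, G. (1954). Representation of a preference ordering by a numerical function. In *Decision Processes*. Wiley.
- Fissler, T., Hoga, Y. (2024). Backtesting systemic risk forecasts using multi-objective elicitability. *J. Bus. Econ. Statist.* arXiv:2104.10673.
- Frongillo, R., Kash, I. (2021). Elicitation complexity of statistical properties. *Biometrika*.
- Jin, J., Syrgkanis, V. (2024). Structure-agnostic optimality of doubly robust learning for treatment effect estimation. arXiv preprint.
- Li, J., Yang, Z., et al. (2025). Targeted regularization for causal effect estimation with exponential dispersion family outcomes. arXiv:2502.07295.
- Nie, L., Ye, M., Liu, Q., Nicolae, D. (2021). VCNet and functional targeted regularization for learning causal effects of continuous treatments. *ICLR*.
- Robins, J., Rotnitzky, A., Zhao, L. (1994). Estimation of regression coefficients when some regressors are not always observed. *JASA*.
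- Saarela, O., Belzile, L., Stephens, D. (2016). A Bayesian view of doubly robust causal inference. *Biometrika*.
- Shi, C., Blei, D., Veitch, V. (2019). Adapting neural networks for the estimation of treatment effects. *NeurIPS*.
- Tsybakov, A. (2009). *Introduction to Nonparametric Estimation*. Springer.
- Zigler, C., et al. (2013). Model feedback in Bayesian propensity score estimation. *Biometrics*.

## A Appendix

### A.1 Proof of Proposition 4.1

Stationarity in $\epsilon$ gives $\epsilon/p=\mu_1(\theta-v)/u$. Hence
$$\hat\psi-\psi=(v-\theta)(1-\mu_1/u).$$
At this $\epsilon$, the mean of the squared term in (2) is $V(v)/u^2$, where
$$V(v)=\mu_1\theta(1-\theta)+\mu_1(1-\mu_1)(v-\theta)^2>0.$$
Put $q=(uv-\mu_1\theta)/\{uv(1-uv)\}$. Stationarity in $v$ and in $u$ reads
$$uq+\frac{2\beta\mu_1(1-\mu_1)(v-\theta)}{u^2}=0,\qquad \frac{u-\mu_1}{u(1-u)}+vq=\frac{2\beta V(v)}{u^3}.$$
If $v=\theta$, the first equation forces $u=\mu_1$. If $u=\mu_1$, both of its terms have the sign of $v-\theta$, so $v=\theta$. Zero error therefore requires $(u,v)=(\mu_1,\theta)$, which violates the second equation. ∎

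### A.2 Auxiliary Lemmas

In all lower bounds, $A$ is a fair coin independent of $(X,Y_1,Y_2)$, and $\mathcal Q=\{1/2\}$. Fix $\delta\in(0,1]$ and put $\sigma=\delta/40$ and $\kappa=\delta/48$.

A *state* $S=(m,\xi)$ consists of a finitely supported probability $m$ on $[1/5,4/5]$ and numbers $\xi(g)$ with $|\xi(g)|\le(\delta/4)\,g\,m(g)$. It defines an instance $I(S)\in\mathcal I_n(0,\delta)$ by
$$X\sim m,\quad \mu_1(g)=g,\quad \theta(g)=\frac12+\frac{\xi(g)}{g\,m(g)},\quad \mathcal U=\{\mu_1\},\quad \mathcal V=\{1/2\}.$$
Its estimand is $\Psi(S)=1/2+\sum_g\xi(g)/g$. Let $\hat F(S)$ be its minimal empirical risk, and let $F(S)=\mathbb E\hat F(S)$.

Write $S\to S'$ if there are arrays $M(g,g')\ge0$ and $\Xi(g,g')$ such that:

- **(T1)** the row sums of $(M,\Xi)$ are $(m,\xi)$, and the column sums are $(m',\xi')$;
- **(T2)** $\sum_{g'}M(g,g')(g'-g)=0$ for each $g$;
- **(T3)** $|\Xi(g,g')|\le(\delta/4)\,g'M(g,g')$.

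**Lemma A.1.** *Let a scheme be $(\eta,0)$-accurate on all instances satisfying items 1–3 of Theorem 4.2, and let it be normalized if $n<\infty$. If $S\to S'$ and $|\Psi(S)-\Psi(S')|>2\eta$, then $F(S')\le F(S)+2/n$.*

*Proof.* Consider the instance with $X=(g,g')\sim M$ and
$$\mu_1=g',\qquad\theta=\frac12+\frac{\Xi(g,g')}{g'M(g,g')},\qquad\mathcal V=\{1/2\},$$
where $\mathcal U$ consists of the two coordinate maps. By (T3) it satisfies items 1–3. By (T1) its estimand is $\Psi(S')$, and $(g',W)$ has the law of $I(S')$.

By (T1) and (T2),
$$\mathbb P(g,\,Y_1=1)=g\,m(g),\qquad \mathbb P(g,\,Y_2=1)=g\,m(g)/2+\xi(g).$$
So $(g,W)$ has the law of $I(S)$. On a common sample, the two click heads therefore have minimal risks $\hat F(S)$ and $\hat F(S')$.

Outside an event of probability at most $2/n$, all minimizers have error at most $\eta$, both in this instance and in $I(S)$. Suppose that $\hat F(S)\le\hat F(S')$ there. A minimizer for $I(S)$ is then also a minimizer in this instance, with the same readout. That readout is within $\eta$ of both $\Psi(S)$ and $\Psi(S')$, which is impossible. So $\hat F(S')<\hat F(S)$ outside the event, and taking expectations finishes the proof. ∎

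For an integer $N\ge1$, let $g_j=2/5+j/(5N)$ for $0\le j\le N$. For $0\le t\le1/8$, $0\le w\le1/(8N)$ and $|r|\le1$, define the state $S_w(t,r)$ as follows.

| Point | Mass $m$ | $\xi$ |
|---|---|---|
| $1/5$ and $4/5$ | $t$ each | $0$ |
| $g_1,\dots,g_{N-1}$ | $2w$ each | $0$ |
| $g_0=2/5$ | $1/2-t-(N-1)w$ | $\sigma r$ |
| $g_N=3/5$ | $1/2-t-(N-1)w$ | $-\sigma r$ |

Then $\Psi(S_w(t,r))=1/2+\kappa r$. The state $S_0(t,r)$ does not depend on $N$.

**Lemma A.2.** *Provided that both states have parameters in the ranges above:*

*(a) $S_w(t,r)\to S_w(t+w/N,r')$ if $|r'-r|\le8w$;*

*(b) $S_0(t,r)\to S_w(t+(N-1)w/2,r')$ if $N$ is even and $|r'-r|\le4w$;*

*(c) $S_w(t,r)\to S_0(t,r')$ if $N$ is even and $|r'-r|\le4w$.*

*Proof.* We list the nonzero off-diagonal entries of $M$, and place the remaining mass of each row on the diagonal. Unlisted entries of $\Xi$ are zero. Put $k=\sigma(r'-r)$.

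(a) For $0\le j<N$, set
$$M(g_j,g_{j+1})=M(g_{j+1},g_j)=w,\qquad \Xi(g_{j+1},g_j)=-\Xi(g_j,g_{j+1})=k/2.$$
Also set
$$M(g_0,1/5)=M(g_N,4/5)=w/N,\qquad \Xi(g_0,g_0)=-\Xi(g_N,g_N)=\sigma(r+r')/2.$$

(b) For $0<j<N$, set $M(g_0,g_j)=M(g_N,g_j)=w$. Also set $M(g_0,1/5)=M(g_N,4/5)=(N-1)w/2$, and
$$\Xi(g_N,g_{N/2})=-\Xi(g_0,g_{N/2})=k,\qquad \Xi(g_0,g_0)=-\Xi(g_N,g_N)=\sigma r'.$$

(c) For $0<j<N$, set $M(g_j,g_0)=2w(1-j/N)$ and $M(g_j,g_N)=2wj/N$. Also set
$$\Xi(g_{N/2},g_0)=-\Xi(g_{N/2},g_N)=k,\qquad \Xi(g_0,g_0)=-\Xi(g_N,g_N)=\sigma r.$$

Summing rows and columns gives (T1).

For (T2) at $g_0$, the weighted displacements to the right and to the left both equal $w/(5N)$ in (a), and both equal $(N-1)w/10$ in (b). The row $g_N$ is symmetric. All other rows are balanced by construction.

For (T3), each off-diagonal cell with $\Xi\ne0$ has $M=w$, $g'\ge2/5$ and $|\Xi|\le4\sigma w=(\delta/4)(2/5)w$. The diagonal cells at $g_0$ and $g_N$ have $M\ge1/4$ and $|\Xi|\le\sigma=(\delta/4)(2/5)(1/4)$. ∎

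**Lemma A.3.** *Fix the classes and an integer $J\ge1$. Let $Q_j$, $|j|\le J$, be finitely supported laws of $(X,W)$ that are affine in $j$ and share their $X$-marginal. Suppose that every $\tau$-minimizer under $Q_j$ has readout within $\eta$ of $1/2+\kappa j/J$, and that $\kappa/J>2\eta$. Then the minimal risks $f_j$ satisfy*
$$f_0-\tfrac12(f_J+f_{-J})>\tau J^2.$$

*Proof.* A parameter $(h,\epsilon)$ has the same readout under every $Q_j$. For $|j|<J$, a minimizer under $Q_j$ is therefore not a $\tau$-minimizer under $Q_{j\pm1}$. Its risk is affine in $j$, so $f_j>\frac12(f_{j-1}+f_{j+1})+\tau$. Thus $j\mapsto f_j+\tau j^2$ is strictly concave. ∎

Write $F_w(t,r)=F(S_w(t,r))$ and
$$G_w(t)=F_w(t,0)-\tfrac12\{F_w(t,1)+F_w(t,-1)\}.$$

**Lemma A.4.** *Let a normalized scheme satisfy the accuracy hypothesis of Lemma A.1. Let $\kappa/N>2\eta$ and $w=1/(8N)$. Then $G_w(t)\le1/N+2N/n$ for some $t\in[0,1/8]$.*

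*Proof.* Let $t_i=iw$ for $0\le i\le N$. From either state $S_w(t_i,\pm1)$ with $i<N$, we reach $S_w(t_{i+1},0)$ in $N$ moves of type (a). Each move changes $r$ by $1/N=8w$, and hence changes $\Psi$ by more than $2\eta$. Apply Lemma A.1 along both paths and average the results:
$$F_w(t_{i+1},0)\le F_w(t_i,0)-G_w(t_i)+2N/n.$$
Since $0\le F_w\le1$, summation gives $\sum_{i<N}G_w(t_i)\le1+2N^2/n$. ∎

### A.3 Proof of Theorem 4.2

Take $n=\infty$ and suppose that no such instance exists. Then Lemma A.1 applies with $\eta=0$.

Fix $0\le t<t'\le1/8$ and $r=\pm1$. For even $N$, put $w=2(t'-t)/(3N-1)$, so that $w\le1/(8N)$. Take $N$ large enough that $1/(N^2+2)\le4w$.

Starting from $S_0(t,r)$, make one move (b), then $N^2$ moves (a), then one move (c). In each move, bring $r$ closer to zero by $1/(N^2+2)$. The parameter $t$ increases in total by $(N-1)w/2+Nw=t'-t$, so the path ends at $S_0(t',0)$. Every move changes $\Psi$. Lemma A.1 therefore gives
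$$F_0(t',0)\le F_0(t,\pm1).$$
Averaging over the sign yields
$$F_0(t',0)\le F_0(t,0)-G_0(t)\qquad\text{for all }t<t'.$$

Lemma A.3, with $J=1$ and $\tau=\eta=0$, gives $G_0(t)>0$ for every $t$. Hence the open intervals
$$\big(F_0(t,0)-G_0(t),\ F_0(t,0)\big),\qquad t\in[0,1/8],$$
are nonempty and pairwise disjoint. There are uncountably many of them and each contains a rational number, a contradiction. ∎

### A.4 Proof of Theorem 4.3

By Theorem 4.2 and the hypothesis, $0<b(0)\le b(\tau)<\kappa/2$. Let $N$ and $J$ be the largest integers strictly below $\kappa/(2b(0))$ and $\kappa/(2b(\tau))$, respectively. Then $N\ge\kappa/(4b(0))$ and $J\ge\kappa/(4b(\tau))$.

Lemma A.4 with $\eta=b(0)$ gives a $t$ with $G_w(t)\le1/N$. Lemma A.3 with $\eta=b(\tau)$, applied to the states $S_w(t,j/J)$, gives $G_w(t)>\tau J^2$. Hence $\tau J^2N\le1$. This implies (3), because $\kappa/4=\delta/192$.

For the last claim we may assume $b(0)<\delta/400$. Take $\tau=(\delta/(400L))^2$. Then $b(\tau)\le\delta/200$, and (3) gives $b(0)\ge(\delta/192)^3/(4L^2)$. ∎

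### A.5 Proof of Theorem 5.1

Write $\rho=\rho_n$, and put
$$d^2=\|p-\pi\|^2+\|u-\mu_1\|^2,\qquad e=\|v-\theta\|,\qquad \hat T(p,u,v)=\mathbb P_nT_h.$$
Let $\hat L_1(p,u)$ be the empirical mean of the first two terms of $\ell_0$, minus its value at $(\pi,\mu_1)$. Define $\hat L_2(v)$ likewise from the third term and $\theta$. Their expectations are comparable to $d^2$ and $e^2$, and their summands have $L^2$ norms at most $Cd$ and $Ce$.

For any fixed family of $O(n^3)$ uniformly bounded functions $f$, Bernstein's inequality and a union bound give $|(\mathbb P_n-\mathbb P)f|\le C(\rho\|f\|+\rho^2)$ for all of them, with probability at least $1-1/n$. Combining this with (1), we obtain the following for all heads at once:
$$cd^2-C\rho^2\le\hat L_1\le C(d^2+\rho^2),\qquad ce^2-C\rho^2\le\hat L_2\le C(e^2+\rho^2),\tag{4}$$
$$|\hat T|\le C(e+\rho),\qquad |\hat T(p,u,v)-\hat T(\pi,\mu_1,v)|\le C(d+\rho)(e+\rho),\tag{5}$$
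$$|\mathbb P_nv+\hat T-\psi|\le C(de+\rho).\tag{6}$$
For the second bound in (5), we used that the summand has absolute mean at most $Cde$ and $L^2$ norm at most $Cd$. Let $(p^*,u^*,v^*)$ be best approximations in the three classes.

*Part 1.* Up to a term that does not depend on the parameters,
$$\mathbb P_n\ell_\beta=\hat L_1+\hat L_2-\beta\hat T^2+\beta(\epsilon-\hat T)^2 .$$
Let $(p,u,v,\epsilon)$ minimize this to tolerance $7\tau$. Since $\hat T\in\mathcal E$, we have $|\epsilon-\hat T|\le\sqrt{7\tau/\beta}$.

Comparison with $(p,u,v^*)$ and its optimal $\epsilon$ gives
$$\hat L_2(v)-\beta\hat T^2\le\hat L_2(v^*)+7\tau.$$
For $\beta_0$ small enough, (4) and (5) then yield $e\le C\bar e$, where $\bar e=\delta+\rho+\sqrt\tau$.

Comparison with $(p^*,u^*,v)$ and its optimal $\epsilon$ gives
$$\hat L_1(p,u)\le\hat L_1(p^*,u^*)+7\tau+\beta\{\hat T(p,u,v)^2-\hat T(p^*,u^*,v)^2\}.$$
Factoring the difference of squares and using (5), we bound the braces by $C\bar e^2(d+\gamma+\rho)$. By (4), $d\le C(\gamma+\rho+\sqrt\tau+\beta\bar e^2)$. Now (6) gives
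$$|\hat\psi-\psi|\le\sqrt{7\tau/\beta}+C(d\bar e+\rho)\le C\big(\rho+\gamma\delta+\beta\delta^3+\sqrt{\tau/\beta}\big).$$

*Part 2.* Up to a constant, the objective is $\hat L_1+\hat L_2+\Lambda^{-2}(\epsilon-\hat T)^2$. The same comparisons give $|\epsilon-\hat T|\le\Lambda\sqrt\tau$, $e\le C\bar e$ and $d\le C(\gamma+\rho+\sqrt\tau)$. Apply (6). ∎

### A.6 Proof of Theorem 5.2

We first prove a finite-sample version of Lemma A.3. It must hold even when $\tau$ is much smaller than the sampling noise.

**Lemma A.5.** *Let $n\ge n_0$, $1\le J\le\sqrt n$ and $\kappa/J>2\eta$. Equip the laws of the states $S_w(t,j/J)$, $|j|\le J$, with common classes, and suppose that a normalized scheme is $(\eta,\tau)$-accurate on each. Then $G_w(t)$, computed with these classes, is at least $\tau J^2/2-10/\sqrt n$.*

*Proof.* For $n=\infty$ this follows from Lemma A.3, so let $n<\infty$.

*Conditioning.* Split the clicked observations with $X\in\{2/5,3/5\}$ into four groups $q$ according to $(X,A)$. Each group has probability at least $1/20$. Let $n_q$ be its size.

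Let $\mathcal D$ consist of all the data except the conversions in these groups. Its law does not depend on $r$. Given $\mathcal D$, the four conversion counts are independent, with
$$K_q\sim\mathrm{Bin}(n_q,\,1/2+\lambda_qr),\qquad|\lambda_q|\le1/4 .$$
Their mean vector $\bar K(r)$ is affine in $r$.

The empirical law of $(X,W)$ is affine in $K$, and its $X$-marginal is fixed. The minimal risk $f(K)$ thus extends to a concave function on $\prod_q[0,n_q]$, with $|f(K)-f(K')|\le\|K-K'\|_1/n$. Hence
$$\Gamma:=f(\bar K(0))-\tfrac12\{f(\bar K(1))+f(\bar K(-1))\}\ge0 .$$
Since $\mathbb E(\|K-\bar K(r)\|_1\mid\mathcal D)\le2\sqrt n$, we also have
$$G_w(t)\ge\mathbb E\Gamma-4/\sqrt n.\tag{7}$$

*An arithmetic progression of good samples.* Call $K$ *bad for $j$* if some $\tau$-minimizer at $K$ has readout farther than $\eta$ from $1/2+\kappa j/J$. Let $\alpha_j$ be the probability of this event given $\mathcal D$, under $r=j/J$. Then $\mathbb E\sum_j\alpha_j\le(2J+1)/n\le3/\sqrt n$.

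For $n_0$ large, Markov's and Hoeffding's inequalities show that, with probability at least $1/2$,
$$\sum_j\alpha_j\le12/\sqrt n\qquad\text{and}\qquad\min_qn_q\ge n/40 .$$
Fix such a $\mathcal D$.

Put $\Delta_q=\lfloor n_q\lambda_q/J\rfloor$. Draw $K^0$ uniformly from the integer points within sup-distance $\sqrt n$ of $\bar K(0)$. For $|j|\le J$, the point $K^0+j\Delta$ is within sup-distance $2\sqrt n$ of $\bar K(j/J)$, so it is a valid count vector when $n_0$ is large. It takes each value with probability at most $n^{-2}$.

By Stirling's formula, a binomial law with between $n/40$ and $n$ trials and success probability in $[1/4,3/4]$ gives mass at least $c/\sqrt n$ to each integer within $2\sqrt n$ of its mean. Therefore
$$\Pr(K^0+j\Delta\text{ is bad for }j\text{, for some }j)\le c^{-4}\sum_j\alpha_j<1$$
when $n_0$ is large.

Choose a $K^0$ for which no term is bad. Lemma A.3 applies to the empirical laws at $K^0+j\Delta$, and gives
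$$f(K^0)-\tfrac12\{f(K^0+J\Delta)+f(K^0-J\Delta)\}>\tau J^2.$$
The Lipschitz bound then gives $\Gamma\ge\tau J^2-12/\sqrt n$. This holds with probability at least $1/2$, and $\Gamma\ge0$ always. The lemma follows from (7). ∎

**Upper bound.** In Theorem 5.1 take
$$\beta=\beta_0\min\{1,(\tau^{1/3}+\rho_n)/\delta^2\}.$$
Then $\beta\delta^3\le\delta\tau^{1/3}+\rho_n$ and $\sqrt{\tau/\beta}\le C(\sqrt\tau+\delta\tau^{1/3})$. If $\delta=0$, take $\beta=\beta_0$. If $\tau=\rho_n=0$, let $\beta\downarrow0$.

**Lower bound.** Fix a normalized scheme and $\eta>B_n(\gamma,\delta,\tau)$. We show that $\eta$ is at least a constant multiple of each of the four terms.

*The term $\rho_n$.* Let $n<\infty$. Take $X$ constant, $\mu_1=1/2$, $\mathcal U=\{1/2\}$ and $\theta\in\mathcal V=\{1/2,\,1/2+\rho_n/4\}$. The two sample laws have Kullback–Leibler divergence at most $(\log n)/8$.

The two error probabilities of any test sum to at least $e^{-\mathrm{KL}}/2$ (Tsybakov, 2009, Lemma 2.6). For large $n$ this exceeds $2/n$, so the readout cannot separate the two values of $\theta$ with the required probability. Hence $\eta\ge\rho_n/8$. In particular, $\kappa/(2\eta)\le\sqrt n/12$ for every $\kappa\le1/48$.

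*The term $\gamma\delta$.* Let all three classes be $\{1/2\}$, and let $X$ be uniform on $\{\pm1\}$. Compare the two laws
$$(\mu_1,\theta)=\Big(\frac12+\frac{\gamma X}4,\ \frac12+\frac{\delta X}4\Big)\qquad\text{and}\qquad(\mu_1,\theta)=\Big(\frac12,\ \frac12+\frac{\gamma\delta}8\Big).$$
They give the same law of $(h(X),W)$, and their estimands differ by $\gamma\delta/8$. Hence $\eta\ge\gamma\delta/16$.

*The term $\sqrt\tau$.* Use the states built with $\delta=1$, so that $\kappa=1/48$. We may assume $\eta<\kappa/2$. Let $J$ be the largest integer strictly below $\kappa/(2\eta)$, so that $\kappa/(4\eta)\le J\le\sqrt n$.

Take the laws of the states $S_0(0,j/J)$ with $\mathcal U=\{\mu_1\}$, and let $\mathcal V$ consist of their $2J+1\le n$ conversion functions. These instances lie in $\mathcal I_n(0,0)$. Lemma A.5 and $G_0(0)\le1$ give $\tau J^2\le4$ for $n\ge100$. Hence $\eta\ge\kappa\sqrt\tau/8$.

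*The term $\delta\tau^{1/3}$.* Let $\delta>0$ and $\kappa=\delta/48$. Again we may assume $\eta<\kappa/2$. Let $N=J$ be the largest integer strictly below $\kappa/(2\eta)$, and let $w=1/(8N)$. At the value of $t$ given by Lemma A.4, Lemma A.5 yields
$$\frac{\tau N^2}2-\frac{10}{\sqrt n}\le G_w(t)\le\frac1N+\frac{2N}n .$$
Since $N\le\sqrt n$, this gives $\tau N^3\le26$. Therefore
$$\eta\ge\frac{\kappa}{4N}\ge\frac{\delta\,\tau^{1/3}}{576}.\qquad∎$$
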